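# On Reads versus Queries and the Minimal Number of Reads of a Pseudorandom Function Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause and Lucks showed that, for constant $k$, read-$k$ branching programs of polynomial size can be distinguished from random functions in quasipolynomial time. We ask how often a keyed function must read each input bit in order to withstand $t$ chosen plaintexts. For $t\to\infty$, $t=n^{o(1)}$ and size bounds between $n^{t^4}$ and $2^{n^{o(1)}}$, the answer is

$$(1+o(1))\,\log_2 t\cdot\ln n .$$

Below this threshold, a single nonadaptive test with $t$ queries has positive advantage against every nondeterministic syntactic read-$k$ program. Above it, deterministic oblivious programs compute exactly $t$-wise independent functions. Both statements are unconditional.

The advantage of the test is large enough to show that subexponentially secure generators of polynomial size need $\Omega(\log^2 n)$ reads. It also gives exponential lower bounds for an explicit function against nondeterministic read-$k$ programs with $k=c\log^2 n$. For constant $k$, four queries achieve inverse polynomial advantage. In contrast, every $k\to\infty$ allows superpolynomial security if local bit generators with polynomial stretch exist.

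**Keywords** Pseudorandomness, Branching Programs, Bounded Independence, Time-Space Tradeoffs

## 1 Basic Definitions and Motivation

### 1.1 Function Generators, Distinguishing Algorithms and Independence

A *function generator* is a family of functions $f_s:\{0,1\}^n\to\{0,1\}$ with a uniformly chosen key $s$ of polynomial length. The value $f_s(x)$ must be computable in polynomial time. We allow a public advice string of polynomial length.

A **distinguishing algorithm** has oracle access either to $f_s$ (the pseudorandom case) or to a uniformly chosen Boolean function (the truly random case). Its **advantage** is the difference of the two acceptance probabilities. Its **ratio** is its running time divided by its advantage. It has **worst case advantage** $\alpha$ against a set of functions if its advantage is at least $\alpha$ for each single function of the set.

Following [13], a generator is a **pseudorandom function generator** (PRFG) if all distinguishing algorithms have ratio $2^{n^{\Omega(1)}}$. We call it **superpolynomially secure** if all oracle circuits of polynomial size have advantage $n^{-\omega(1)}$.

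A distribution of Boolean functions is **$t$-wise independent** if its values at any $t$ distinct inputs are independent fair bits. Equivalently, every algorithm with at most $t$ queries has advantage zero, even if it is adaptive and computationally unbounded.

For example, a random affine function $a_0\oplus a_1x_1\oplus\dots\oplus a_nx_n$ is 3-wise independent and can be evaluated by reading each bit once. It fails against the four queries $x$, $x\oplus y$, $x\oplus z$, $x\oplus y\oplus z$. We will see that, for programs of polynomial size, withstanding the fourth query raises the number of reads from $1$ to $\Theta(\log n)$.

Throughout, $\log$ has base 2, $[n]=\{1,\dots,n\}$, and sums of bit vectors are taken modulo 2.

### 1.2 Read-$k$ Branching Programs

A *nondeterministic branching program* is a directed acyclic graph with a source and an accepting sink. Each edge is unlabeled or carries a literal. An input is accepted if it satisfies all literals on some path from the source to the sink. The *size* is the number of edges. Counting nodes instead changes sizes only polynomially.

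The program is (syntactic) **read-$k$** if every path from the source to the sink, consistent or not, carries at most $k$ literals of each variable. A deterministic program is **oblivious** if it tests the variables in one fixed sequence.

Let $\mathcal R(n,k,m)$ be the set of functions of $n$ variables with nondeterministic read-$k$ programs of size at most $m$. We always assume $k\ge1$ and $m\ge n$. A generator belongs to $\mathcal R(n,k,m)$ if each $f_s$ does. In particular, the whole program, including its order of reading, may depend on the secret key.

### 1.3 Motivation and Structure of the Paper

*Krause* and *Lucks* [13, Theorem 4] distinguish $\mathcal R(n,k,m)$ from random functions with ratio $m^{O(\log m)}$ when $k$ is constant and $m$ is polynomial. A designer with little memory can respond by reading the plaintext more often. This raises the question of how much security each further read can buy.

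The known constructions say little about this. Generators in $NC^1$, such as the recent ones in [7], give programs with polynomially many reads, and hashing the input first reduces this to $n^{\varepsilon}$. The exact complexity results of *Fan*, *Li* and *Yang* [8] concern circuits. The time-space tradeoff of *Mansour*, *Nisan* and *Tiwari* [15] for universal hashing needs many output bits.

As far as we know, the lower bounds for explicit Boolean functions against nondeterministic read-$k$ programs stop at $k=O(\log n)$ [5, 17]. Length bounds of order $n\log^2 n$ are known for oblivious programs (*Babai*, *Nisan* and *Szegedy* [3], extending [1]) and for inputs over large domains (*Beame* and *Vee* [4]).

Our answer is that, asymptotically, each further $\ln n$ reads double the number of chosen plaintexts that can be withstood. Section 2 gives the distinguishing algorithm (Theorem 1). Section 3 gives the matching generator (Theorem 2) and determines the number of reads needed for superpolynomial security (Theorem 3). Section 4 derives lower bounds and a hierarchy, and states what remains open. The Appendix contains some standard inequalities and the proof of a known decomposition lemma.

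## 2 Cryptographic Weakness of Programs with Few Reads

Our algorithm checks whether the oracle values on a random $p$-dimensional cube sum to zero. The relation between such cubes and multiparty protocols comes from [3, 6, 18]. *Karchmer* [12] uses the two-party case as a distinguisher.

The difficulty here is that the suitable directions of the cube depend on the key. Correct guesses of these directions are rare, so we must show that the wrong guesses cannot cancel them.

**Theorem 1.** *Fix $0<\varepsilon\le 1/10$ and let $n$ be sufficiently large. In both of the following cases there is a nonadaptive polynomial time distinguishing algorithm against $\mathcal R(n,k,m)$.*

*(a) If $k\le\frac13\ln n$ and $\log m\le n^{\varepsilon/2}$, it asks four queries and has worst case advantage $m^{-O(k^3)}$.*

*(b) If $p\ge4$ is an integer, $k\le(1-\varepsilon)(p-3)\ln n$ and $2^p\log m\le n^{\varepsilon/2}$, it asks $2^p$ queries and has worst case advantage $m^{-2^p\log^{O(1)}n}$.*

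We treat both cases together and put $p=2$ in case (a). Let $b$ be the power of two with $n/(2p)<b\le n/p$. Fix disjoint blocks $V_1,\dots,V_p\subseteq[n]$ of size $b$. We use the parameters

$$a=16k,\quad \beta=16^{-k}/4\quad\text{in case (a)},\qquad a=\lceil16p^4k\ln n\rceil,\quad\beta=1/4\quad\text{in case (b)}.$$

The numbers $p$, $k$ and $a$ are polylogarithmic in $n$.

Call a sequence of sets $S_1,\dots,S_r\subseteq[n]$ *admissible* if each set has at most $n/a+1$ elements and each variable lies in at most $k$ of the sets. A *rectangle* is a product $g=g_1\cdots g_r$ of $0,1$-valued functions, where $g_j$ depends only on the variables in $S_j$ and the sequence is admissible.

The first lemma is a version of the decomposition of *Borodin*, *Razborov* and *Smolensky* [5]. It is proved in subsection 5.2.

**Lemma 1.** *Every $f\in\mathcal R(n,k,m)$ is a disjunction of at most $(m+1)^{ka}$ rectangles.*

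The second lemma divides the factors of a rectangle into $p$ groups, each of which ignores many variables. For a coloring of $[r]$ with colors $1,\dots,p$, let $A_c$ be the set of variables in $V_c$ that lie in no $S_j$ of color $c$. Put $\alpha_c=|A_c|/b$.

**Lemma 2.** *Every admissible sequence has a coloring such that*

$$(\alpha_{p-1}\alpha_p)^2\ge\beta\qquad\text{and}\qquad |A_c|\ge n^{\varepsilon}/(4p)\quad\text{for all }c\le p-2.$$

*Proof.* In case (a), color each index by a fair coin. A variable shares a set with at most $k(n/a+1)\le b/2$ variables. Hence at least half of the pairs in $V_1\times V_2$ lie in no common set. Each such pair belongs to $A_1\times A_2$ with probability at least $4^{-k}$. So some coloring has $\alpha_1\alpha_2\ge4^{-k}/2$.

In case (b), first color the indices independently and uniformly with $1,\dots,p-2$. Let $J_c$ be the set of indices of color $c$. A variable of $V_c$ avoids all sets of color $c$ with probability at least

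$$\Big(1-\frac1{p-2}\Big)^k\ \ge\ e^{-k/(p-3)}\ \ge\ q:=n^{\varepsilon-1}.$$

Call $J\subseteq[r]$ *light for $c$* if at least $qb/2$ variables of $V_c$ lie outside $\bigcup_{j\in J}S_j$. The number of such variables is at most $b$, and for $J=J_c$ its mean is at least $qb$. Thus $J_c$ is light with probability at least $q/2\ge1/n$.

This probability is small, but a typical $J_c$ is close to a light set. Define

$$\phi_c(J)=\min\Big\{\sum_{j\in J'}|S_j|\ :\ J'\subseteq J,\ J\setminus J'\text{ is light for }c\Big\}.$$

The empty set is light, and subsets of light sets are light. So $\phi_c$ is well defined, and inserting or deleting an index $j$ changes it by at most $|S_j|$. Admissibility gives $\sum_j|S_j|^2\le(2n/a)\cdot kn$. By inequality (6) of the Appendix,

$$\frac1n\le \Pr[\phi_c(J_c)=0]\le\exp\Big(-\frac{a\,(\mathbf E\,\phi_c(J_c))^2}{kn^2}\Big).$$

Consequently $\mathbf E\,\phi_c(J_c)\le n\sqrt{k\ln n/a}\le n/(4p^2)$, and some coloring satisfies $\sum_c\phi_c(J_c)\le n/(4p)<b/2$.

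In this coloring, remove a minimizing set $J'$ from each $J_c$ and give the removed indices the color $p-1$. Then $|A_c|\ge qb/2\ge n^\varepsilon/(4p)$ for $c\le p-2$, while $\alpha_{p-1}\ge1/2$ and $\alpha_p=1$. □

*Proof of Theorem 1.* Let

$$\mu=\tfrac14(m+1)^{-ka},\qquad s=\lceil2^p\log(1/\mu)+\log p\rceil,\qquad s'=s+1+2s(p-2)\lceil\log n\rceil .$$

In both cases $s'\le n^{\varepsilon/2}\log^{O(1)}n$. In case (a) we have $16^k\le n^{0.93}$. So, for large $n$,

$$2s\le n^\varepsilon/(4p)\qquad\text{and}\qquad s'\le\beta b/2. \tag{1}$$

Put $s_c=s$ for $c\le p-2$, and $s_{p-1}=s_p=s'$. For a tuple $I$ of indices, let $y(I)\in\{0,1\}^n$ be the sum of the corresponding unit vectors. The algorithm $D$ works as follows.

**Step 1:** Choose $x\in\{0,1\}^n$ and tuples $I_c^0,I_c^1\in V_c^{s_c}$, for $c\in[p]$, uniformly and independently.

**Step 2:** Call direction $c$ *degenerate* if $y(I_c^0)=y(I_c^1)$. If some direction is degenerate, output a fair coin and stop.

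**Step 3:** Query the points $x_\omega=x+\sum_cy(I_c^{\omega_c})$ for all $\omega\in\{0,1\}^p$. Accept if the answers sum to $0$ modulo 2.

The blocks are disjoint, so the queries of Step 3 are distinct. In the truly random case, $D$ therefore accepts with probability exactly $1/2$.

For the pseudorandom case, fix $f\in\mathcal R(n,k,m)$. Write $F=(-1)^f$ and $\Pi=\prod_\omega F(x_\omega)$. Let $N$ be the indicator that no direction is degenerate, and let $N'$ be the indicator that none of the first $p-2$ directions is. The advantage of $D$ on $f$ equals $\frac12\mathbf E[\Pi N]$. We bound it in four stages.

*A correlated rectangle.* There is a rectangle $g$ with $|\mathbf E[Fg]|\ge\mu$. If $\Pr[f=1]\ge1/4$, take the largest rectangle from Lemma 1. Otherwise take the empty product $g=1$.

Color the factors of $g$ by Lemma 2, and let $G_c$ be the product of the factors of color $c$. Then $g=G_1\cdots G_p$, and $G_c$ does not depend on the variables in $A_c$.

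*Correct guesses.* Let $\mathcal A$ be the event that, for every $c$, all entries of $I_c^0$ and $I_c^1$ lie in $A_c$. Since $\alpha_c\ge1/n$ for $c\le p-2$,

$$\Pr[\mathcal A]=\prod_c\alpha_c^{2s_c}\ \ge\ n^{-2s(p-2)}\beta^{s'}. \tag{2}$$

Fix $x$ and let each $I_c$ range over $A_c^{s_c}$. The value $G_c(x+y(I_1)+\dots+y(I_p))$ does not depend on $I_c$. We apply inequality (7) to $H(I_1,\dots,I_p)=F(x+y(I_1)+\dots+y(I_p))$ and average over $x$. By convexity,

$$\mathbf E[\Pi\mid\mathcal A]\ \ge\ |\mathbf E[Fg]|^{2^p}\ \ge\ \mu^{2^p}\ \ge\ p\,2^{-s}.$$

Given $\mathcal A$, a direction $c\le p-2$ is degenerate with probability at most $(s/|A_c|)^s\le2^{-s}$, by (8) and (1). Hence

$$\mathbf E[\Pi N'\mid\mathcal A]\ \ge\ 2^{1-s}. \tag{3}$$

*Wrong guesses.* Fix $x$ and the tuples of the first $p-2$ directions. Define a matrix with rows $I\in V_{p-1}^{s'}$ and columns $I'\in V_p^{s'}$ by

$$M(I,I')=\prod_{\omega\in\{0,1\}^{p-2}}F\Big(x+\sum_{c\le p-2}y(I_c^{\omega_c})+y(I)+y(I')\Big).$$

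The sum of $\Pi$ over all choices of the four remaining tuples is $\operatorname{tr}((MM^T)^2)$, the sum of the fourth powers of the singular values of $M$.

Restricting these four tuples to $A_{p-1}$ and $A_p$ gives the same expression for a submatrix of $M$. Deleting rows or columns does not increase any singular value. So the full sum is at least the restricted sum, and both are nonnegative.

This holds for every choice of the fixed data, and these data determine $N'$. Together with (2), (3) and the definition of $s'$, we obtain

$$\mathbf E[\Pi N']\ \ge\ \Pr[\mathcal A]\cdot\mathbf E[\Pi N'\mid\mathcal A]\ \ge\ 4(\beta/2)^{s'}.$$

*The last two directions.* By (8) and (1), the probability that direction $p-1$ or direction $p$ is degenerate is at most $2(s'/b)^{s'}\le2(\beta/2)^{s'}$. It follows that $\mathbf E[\Pi N]\ge2(\beta/2)^{s'}$.

The advantage is therefore at least $(\beta/2)^{s'}$. In case (a) we have $\beta/2=2^{-4k-3}$ and $s'=O(k^2\log m)$. In case (b) we have $\beta/2=1/8$ and $s'\le2^p\log m\cdot\log^{O(1)}n$. □

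**Corollary 1.** *Nondeterministic read-$k$ programs of polynomial size have distinguishing algorithms*

1. *of polynomial ratio, with four queries, if $k=O(1)$;*
2. *of quasipolynomial ratio if $k=O(\log n\log\log n)$;*
3. *of ratio $2^{n^{o(1)}}$ if $k=o(\log^2n)$.*

*In particular, they contain no PRFG if $k=o(\log^2 n)$.*

*Proof.* The first claim is case (a). For the others use case (b) with $\varepsilon=1/10$ and $p=3+\lceil k/(0.9\ln n)\rceil$. Then $2^p$ is $\log^{O(1)}n$ and $n^{o(1)}$, respectively. □

## 3 Generators at the Threshold

### 3.1 Perfect Security against $t$ Queries

We now show that the range of $k$ in Theorem 1 is asymptotically the best possible for any algorithm with the same number of queries.

**Theorem 2.** *For every $0<\varepsilon\le1$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$ and all integers $4\le t\le n^\delta$. There is a $t$-wise independent function generator computed by deterministic oblivious programs of size $n^{O(t^3/\varepsilon)}$ that read each variable at most*

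$$(1+\varepsilon)\lfloor\log t\rfloor\ln n$$

*times. The reading sequence does not depend on the key.*

The program maintains a short linear hash of its input. Whenever it reads a variable, it replaces the corresponding column of the hash matrix by a fresh one. We show that, in every set of at most $t$ inputs, some input has at some moment a hash value shared by no other.

The step from this property to independence is *Siegel's* [19]. The work lies in obtaining the property when consecutive hash matrices differ in only one column.

**The wiring.** Put

$$p=\lfloor\log t\rfloor,\qquad k=\lfloor(1+\varepsilon)p\ln n\rfloor-1,\qquad T=n^3,$$

$$\gamma=\lceil\log(8/\varepsilon)\rceil,\qquad\delta=\frac{\varepsilon}{4\gamma},\qquad\rho=\frac{\varepsilon}{25t^2},\qquad w=\Big\lceil\frac2\rho(t+2\log n)\Big\rceil .$$

For each $i\in[n]$, choose *time stamps* $\theta_{i1},\dots,\theta_{ik}\in[T]$ and vectors $v_{i0},\dots,v_{ik}\in\{0,1\}^w$, all uniformly and independently. The $nk$ stamps are distinct with probability at least $1-k^2/n=1-o(1)$. For $0\le\tau\le T$ define

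$$h_\tau(x)=\sum_{i=1}^nx_i\Big(v_{i0}+\sum_{j:\ \theta_{ij}\le\tau}v_{ij}\Big).$$

If the stamps are distinct, the hash changes only at the stamps, and

$$h_\tau(x)=h_{\tau-1}(x)+x_iv_{ij}\qquad\text{for }\tau=\theta_{ij}. \tag{4}$$

Let $X\subseteq\{0,1\}^n$ with $2\le|X|\le t$. Denote by $u(X)$ the number of variables that are not constant on $X$. Time $0$ is an *accident* for $X$ if $h_0$ is not injective on $X$. A time $\tau=\theta_{ij}$ is an *accident* if there are $x,x'\in X$ with $x_i\ne x_i'$ and $h_\tau(x)=h_\tau(x')$. No other time is an accident.

**Lemma 3.** *Fix distinct stamps. With probability $1-o(1)$ over the vectors, every such set $X$ has at most $\rho\,u(X)$ accidents.*

*Proof.* Fix $X$ and reveal the vectors in order of time. Whatever happened before, a given time is an accident with probability at most $t^22^{-w}$. For stamps this follows from (4), and for time $0$ it holds because $h_0$ is a uniformly chosen linear map. So the probability of at least $z$ accidents is at most

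$$\big((T+1)\,t^2\,2^{-w}\big)^z\le2^{-wz/2}.$$

If $u(X)=u$, the probability of more than $\rho u$ accidents is thus at most $2^{-w\rho u/2}\le(2^tn^2)^{-u}$.

By linearity, translating $X$ changes neither its accidents nor $u(X)$. We may therefore assume $0\in X$. There are at most $(n2^t)^u$ such sets with $u(X)=u$. The total failure probability is at most $\sum_{u\ge1}n^{-u}=o(1)$. □

The next lemma concerns only the stamps. A *history* is a sequence $P_1,\dots,P_T$ of partitions of a set $[t']$, where $2\le t'\le t$. Its *length* is the number of maximal time intervals on which it is constant.

A partition *crosses* a set $S\subseteq[t']$ if one of its classes meets both $S$ and its complement. A history is *mixing* if every nonempty proper subset of $[t']$ is crossed by $P_\tau$ for at least $T/p$ times $\tau$.

Recall that the join of several partitions is the finest partition refined by all of them. A variable $i$ is *free* for a history if the join of $P_{\theta_{i1}},\dots,P_{\theta_{ik}}$ has at least two classes.

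**Lemma 4.** *With probability $1-o(1)$ over the stamps, for every $\ell\ge1$, every mixing history of length $\ell$ has fewer than $12t\ell/\varepsilon$ free variables.*

*Proof.* We use a random contraction argument of the kind known for hedge graphs [9]. Fix a mixing history and a variable. Start from the partition into singletons and form the join one stamp at a time.

Suppose the current join has $L\ge2$ classes. Let $Y$ be the fraction of these classes that the next partition crosses. Since the history is mixing, $\mathbf EY\ge1/p$. Every crossed class is merged with another crossed class, so the new number of classes satisfies $L'\le L(1-Y/2)$.

By convexity, $(1-Y/2)^\gamma\le1-(1-2^{-\gamma})Y$ for $0\le Y\le1$. Hence

$$\mathbf E[(L')^\gamma]\le L^\gamma\Big(1-\frac{1-\varepsilon/8}{p}\Big).$$

Apply this $k$ times to the potential that equals $L^\gamma$ for $L\ge2$ and $0$ for $L=1$. We have $k/p\ge(1+\varepsilon)\ln n-1$ and $t^\gamma\le n^{\varepsilon/4}$. So, for large $n$, the variable is free with probability at most

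$$t^\gamma e^{-(1-\varepsilon/8)k/p}\ \le\ e\,n^{\varepsilon/4}\,n^{-1-3\varepsilon/4}\ \le\ n^{-1-\varepsilon/4}.$$

Different variables have independent stamps. Thus the probability of at least $z$ free variables is at most $n^{-\varepsilon z/4}$, which is $n^{-3t\ell}$ for $z=12t\ell/\varepsilon$.

There are at most $t(Tt^t)^\ell\le n^{(t+4)\ell}\le n^{2t\ell}$ histories of length $\ell$. The total failure probability is at most $\sum_{\ell\ge1}n^{-t\ell}=o(1)$. □

From now on, fix a wiring with distinct stamps that satisfies the conclusions of Lemmas 3 and 4.

**Lemma 5.** *For every nonempty set $X$ of at most $t$ inputs there are a time $\tau\in[T]$ and an $x\in X$ such that $h_\tau(x)\ne h_\tau(x')$ for all other $x'\in X$.*

*Proof.* We may assume $|X|\ge2$. Number the elements of $X$, and let $P_\tau$ be the partition of $X$ by the values of $h_\tau$. We first show that this history is not mixing.

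Suppose it is, and let $z$ be the number of accidents of $X$. By (4), if $\tau\ge1$ is not an accident, then $P_\tau$ refines $P_{\tau-1}$. In particular, all classes are singletons before the first accident, so $z\ge1$. From each accident until the next one, or until the end, the history passes through at most $t$ successively finer partitions. Its length is therefore at most $tz+1\le2tz$.

Consider a variable $i$ that is not constant on $X$ and none of whose stamps is an accident. The bit $x_i$ is constant on each class of each $P_{\theta_{ij}}$, and hence on each class of their join. So $i$ is free. Since the stamps are distinct, at most $z$ variables have a stamp that is an accident. Lemma 4 now gives

$$u(X)\ <\ z+\frac{24t^2z}{\varepsilon}\ \le\ \frac z\rho ,$$

which contradicts Lemma 3.

Thus $X$ has a nonempty proper subset $X_1$ that is crossed at fewer than $T/p$ times. Passing to the complement if necessary, we have $|X_1|\le|X|/2$. The same argument applies to $X_1$ with its own history. Since $t<2^{p+1}$, we obtain a chain

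$$X=X_0\supset X_1\supset\dots\supset X_j=\{x\},\qquad j\le p.$$

For each $l<j$, there are fewer than $T/p$ times at which an element of $X_{l+1}$ has the same hash value as an element of $X_l\setminus X_{l+1}$. So there is a time at which this happens for no $l$. At that time $x$ shares its hash value with no other element of $X$. □

*Proof of Theorem 2.* The wiring is the public advice. Let $\Theta$ consist of $0$ and the $nk$ stamps. For each $\tau\in\Theta$, the key contains an independent random polynomial of degree less than $t$ over $\mathbf F_{2^w}$. Let $R_\tau(y)$ be the first bit of its value at $y$. Each $R_\tau$ is $t$-wise independent. Define

$$f(x)=\bigoplus_{\tau\in\Theta}R_\tau(h_\tau(x)). \tag{5}$$

Let $X$ be a nonempty set of at most $t$ inputs, and take $x$ and $\tau$ from Lemma 5. We may assume $\tau\in\Theta$, since the hash changes only at stamps. The bit $R_\tau(h_\tau(x))$ occurs exactly once in $\bigoplus_{x'\in X}f(x')$, and it is independent of all the other terms together. So this sum is unbiased. Bits whose nonempty parities are all unbiased are uniformly distributed. Hence $f$ is $t$-wise independent.

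The program reads all variables once to compute $h_0(x)$. It then reads one variable per stamp and updates the hash by (4). Its state consists of the current hash value and the partial sum of (5). It reads each variable $k+1$ times and has size $O(nk2^w)=n^{O(t^3/\varepsilon)}$. The key length and the evaluation time are polynomial in $n$. □

Let $K(n,t,m)$ be the least $k$ for which $\mathcal R(n,k,m)$ supports a $t$-wise independent distribution.

**Corollary 2.** *If $t\to\infty$, $t=n^{o(1)}$ and $n^{t^4}\le m\le2^{n^{o(1)}}$, then*

$$K(n,t,m)=(1+o(1))\log t\cdot\ln n .$$

*Moreover, for every $0<\varepsilon\le1/10$ there are $C,\delta>0$ such that, for large $n$, $4\le t\le n^\delta$, $n^{Ct^3}\le m\le2^{n^{\varepsilon/4}}$ and $p=\lfloor\log t\rfloor$,*

$$(1-\varepsilon)\max\{p-3,\tfrac13\}\ln n\ <\ K(n,t,m)\ \le\ (1+\varepsilon)\,p\ln n .$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $\delta\le\varepsilon/4$ and apply Theorem 1, using case (a) if $p\le3$ and case (b) otherwise. This gives positive advantage with at most $t$ queries, which excludes $t$-wise independence. The first statement follows because $\varepsilon$ is arbitrary. □

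### 3.2 Superpolynomial Security

By Corollary 1, a constant number of reads does not allow superpolynomial security. This bound is also tight, under a common assumption.

A *local bit generator* is a family of maps $G:\{0,1\}^\ell\to\{0,1\}^{\ell^2}$ with two properties. Each output bit depends on $d$ input bits, for a constant $d\ge2$. Circuits of polynomial size distinguish the output from uniform with advantage only $\ell^{-\omega(1)}$. Any generator in $NC^0$ with stretch $\ell^{1+\Omega(1)}$, as assumed for instance in [11], gives such a family by composition with itself.

The construction combines the tree of *Goldreich*, *Goldwasser* and *Micali* [10] with *Levin's* hashing of the input [14]. Related uses of local generators appear in [2, 11]. The only new point is the count of reads.

**Theorem 3.** *Suppose that a local bit generator exists. Then for every $k(n)\to\infty$ there is a superpolynomially secure function generator computed by deterministic oblivious read-$k(n)$ programs of polynomial size.*

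*Proof.* Let $\ell=2^{\lceil\log n\rceil}$. Divide the output of $G$ into $\ell$ blocks $G^y$ of length $\ell$, indexed by $y\in\{0,1\}^{\log\ell}$. For large $n$, let $r$ be the largest integer with $2rd^r\le k(n)$ and $2^{d+1}d^r\le\log n$. Then $r\to\infty$.

The key consists of a random $z_0\in\{0,1\}^\ell$ and random linear maps $L_1,\dots,L_r:\{0,1\}^n\to\{0,1\}^{\log\ell}$. On input $x$, put

$$z_j=G^{L_j(x)}(z_{j-1}),\qquad j=1,\dots,r,$$

and output the first bit of $z_r$.

Consider a circuit of polynomial size with $Q$ queries. The hybrid argument of [10] replaces the tree by a random function of $(L_1(x),\dots,L_r(x))$. It treats at most $Qr$ applications of $G$, so it changes the acceptance probability by $n^{-\omega(1)}$. After this replacement, distinct queries receive independent fair bits as long as their hash tuples are distinct. If all distinct queries are answered by independent fair bits, the queries are independent of the maps $L_j$. A collision then has probability at most $Q^2\ell^{-r}=n^{-\omega(1)}$. This proves security.

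The output is the value of a $d$-ary formula of depth $r$. A node on level $j\ge1$ stands for a bit of $z_j$. The position of this bit and the value $L_j(x)$ determine the truth table of the node and the positions of its $d$ children. One pass over the input computes $L_j(x)$.

The program treats the at most $2d^r$ nodes in a fixed order. For each node it walks down from the root, using at most $r$ passes, and records the truth table of the node or, at a leaf, the key bit. Finally it evaluates the recorded formula. This takes at most $2rd^r\le k(n)$ passes and $2\log\ell+2^{d+1}d^r=O(\log n)$ bits of memory. □

## 4 Final Discussion: Lower Bounds, Hierarchies, Open Problems

The distinguishing algorithms of [13] were extracted from known lower bounds. Theorem 1 works in a range of $k$ where we know of no earlier lower bound for the model, so it can be used in the other direction.

Let $n=2\cdot3^j$, so that $\mathbf F_{2^n}$ has a standard explicit representation. Put $p=\lfloor(\log n)/40\rfloor$ and $t=2^p$. Let $\mathrm{EVAL}(c_0,\dots,c_{t-1},x)$ be the first bit of $\sum_ic_ix^i$, computed in $\mathbf F_{2^n}$. This function has $N=(t+1)n$ variables and is computable in polynomial time.

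**Corollary 3.** *There is a $c>0$ such that nondeterministic read-$k$ programs for $\mathrm{EVAL}$ have size $2^{N^{\Omega(1)}}$ for all $k\le c\log^2N$.*

*Proof.* Fixing the coefficients increases neither the size nor the number of reads. For random coefficients, the resulting function of $x$ is $t$-wise independent. By Theorem 1(b) with $\varepsilon=1/10$, the size must exceed $2^{n^{1/40}}$ whenever $k\le0.9(p-3)\ln n$. □

*Thathachar* [20] separated $k+1$ reads from $k$ reads for $k$ up to order $\sqrt{\log n}$. Theorems 1 and 2 give a coarser hierarchy for much larger $k$.

**Corollary 4.** *Fix $0<\varepsilon\le1$ and let $(10/\varepsilon)\ln n\le k=o(\log^2n)$. There are functions that need nondeterministic read-$k$ programs of size $2^{n^{\Omega(1)}}$ but have deterministic oblivious programs of size $2^{n^{o(1)}}$ with at most $(1+\varepsilon)k$ reads. If $k=O(\log n)$, the latter size is polynomial.*

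*Proof.* Put $\eta=\varepsilon/10$, $p=3+\lceil k/((1-\eta)\ln n)\rceil$ and $t=2^p$. The generator of Theorem 2 with parameter $\eta$ has the stated size. It uses at most

$$(1+\eta)p\ln n\le(1+3\eta)k+5\ln n\le(1+\varepsilon)k$$

reads. By Theorem 1(b), at least one of its functions has no nondeterministic read-$k$ program of size at most $2^{n^{\eta/4}}$. □

Theorem 2 also marks a limit for lower bound methods. At size $2^{n^{\Omega(1)}}$, no argument that applies to every $n^{o(1)}$-wise independent family can reach $\Omega(\log^2n)$ reads. Likewise, for small enough $\delta$, no argument that applies to every $n^\delta$-wise independent family can go beyond $O(\log^2n)$ reads. This is the order at which the bounds of [3] stop.

We have not determined the number of reads of a PRFG. Corollary 1 gives the lower bound $\Omega(\log^2n)$. The upper bound obtained by hashing, assuming a PRFG with branching programs of polynomial size, is $n^\varepsilon$. Theorem 2 does not close this gap: its security covers only $t$ queries, and its size bound is polynomial only for constant $t$. Can $n^\delta$-wise independence be achieved with $O(\log^2n)$ reads in polynomial size? Is there a PRFG with these parameters?

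For fixed $t$, the bounds of Corollary 2 differ by up to about $3\ln n$. The lower bound allows a secret reading sequence, while the generator uses a public one. It would be interesting to know whether keeping the sequence secret saves any reads.

## 5 Appendix

### 5.1 Three Inequalities

The first is the bounded differences inequality [16]. Let $\phi$ be a real function of independent random variables, and suppose that changing the $j$-th variable changes $\phi$ by at most $c_j$. Then, for $\lambda\ge0$ and every positive $C\ge\sum_jc_j^2$,

$$\Pr[\phi\le\mathbf E\phi-\lambda]\ \le\ \exp(-2\lambda^2/C). \tag{6}$$

The second is the cube inequality of [3, 6, 18], which results from $p$ applications of the Cauchy–Schwarz inequality. Let $H$ be a $\pm1$-valued function on a product of $p$ finite sets. Let $G_1,\dots,G_p$ be $0,1$-valued functions on the same product, where $G_c$ does not depend on its $c$-th argument. With all arguments uniform and independent,

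$$\big|\mathbf E[H\,G_1\cdots G_p]\big|^{2^p}\ \le\ \mathbf E\prod_{\omega\in\{0,1\}^p}H(I_1^{\omega_1},\dots,I_p^{\omega_p}). \tag{7}$$

For the third, let $I^0$ and $I^1$ be independent and uniform in $A^s$. Then

$$\Pr[y(I^0)=y(I^1)]\ \le\ (s/|A|)^s. \tag{8}$$

Indeed, the two vectors are equal only if the $2s$ positions can be paired so that paired entries agree. Each pairing has this property with probability $|A|^{-s}$. The number of pairings is $1\cdot3\cdots(2s-1)$, which is at most $s^s$ by the inequality of arithmetic and geometric means.

### 5.2 The Decomposition into Rectangles

*Proof of Lemma 1.* For nodes $u$ and $v$, let $Z(u,v)$ be the set of variables that occur on at least one path from $u$ to $v$. This set can only grow when $v$ moves forward along a path from $u$.

Cut a path from the source to the sink as follows. Let $u_1$ be the source. Given $u_j$, let $v_j$ be the last node of the path, from $u_j$ on, with $|Z(u_j,v_j)|\le n/a$. If $v_j$ is the sink, stop and put $r=j$. Otherwise let $e_j=(v_j,u_{j+1})$ be the next edge of the path. Call $(e_1,\dots,e_{r-1})$ the *trace* of the path. The trace determines all the nodes $u_j$ and $v_j$.

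Each variable belongs to at most $k$ of the sets

$$Z(u_1,u_2),\ \dots,\ Z(u_{r-1},u_r),\ Z(u_r,v_r).$$

Otherwise, joining suitable paths between these nodes would violate the read-$k$ condition. The first $r-1$ sets have more than $n/a$ elements each, so $r-1<ka$. Hence there are at most $(m+1)^{ka}$ traces.

Fix a trace. Let $g_j(x)=1$ if $x$ satisfies some path from $u_j$ to $v_j$ and, for $j<r$, also the edge $e_j$. Let $S_j$ consist of $Z(u_j,v_j)$ and the variable of $e_j$, if there is one. Then $g_j$ depends only on $S_j$. The set $S_j$ has at most $n/a+1$ elements and is contained in the $j$-th set displayed above. So $g_1\cdots g_r$ is a rectangle.

Every input accepted by this rectangle is accepted by the program. Conversely, every accepted input satisfies the rectangle given by the trace of one of its accepting paths. □
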